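\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\norm}[1]{\|#1\|}

\title{The Exact Role of Gradient Variance in the Worst-Case\\ Generalization Error of Nonconvex SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou, Liang and Zhang bounded the generalization error of nonconvex stochastic gradient descent (SGD) in terms of the on-average variance $\nu^2$ of the stochastic gradients. We determine the best bound that this variance can give. Consider $n$ samples, a bounded smooth loss on $\RR^d$, and step sizes with sum $\tau$. For every $d\ge2$ and every multi-pass schedule that exceeds a nearly logarithmic burn-in, the worst-case mean square generalization error is
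\[
\frac1n+\min\Big\{1,\ \frac{\min\{d,n\}}{n}\log(1+\nu^2\tau)\Big\}
\]
up to universal constants. In fixed dimension, the factor $\log T$ in their bound after $T$ iterations can thus be lowered to $1+d\log(1+\nu^2\log\log T)$, and no further. Dimension one is an exception. There, with step sizes $O(1/t)$, the error saturates at the exact order $(\log n)/n$ however long SGD runs, whereas two parameters suffice for constant error. We also obtain the exact rate under weak weight decay.
\end{abstract}

\section{Introduction}
A learner receives a data set $S=\{z_1,\ldots,z_n\}$ of independent samples from a distribution $\mathcal D$, together with a loss $\ell(\cdot;z):\RR^d\to\RR$. It would like to make the population risk $f$ small, but can evaluate only the empirical risk $f_S$, where
\[
f(w):=\E_{z\sim\mathcal D}\,\ell(w;z),\qquad f_S(w):=\frac1n\sum_{i=1}^n\ell(w;z_i).
\]
The generalization error is the value of $|f-f_S|$ at the learner's output.

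For SGD on nonconvex losses, the standard bounds on this error come from algorithmic stability \cite{BE,HRS}. Bounds based on uniform stability ignore $\mathcal D$, so they cannot distinguish true labels from random ones \cite{ZBHRV}. Zhou, Liang and Zhang \cite{ZLZ} proposed to capture the distribution by the on-average variance $\E_S[\nu_S^2]$ of the stochastic gradients. Take a $1$-smooth loss with values in $[0,1]$ and step sizes $\gamma/((t+2)\log(t+2))$ with $0<\gamma<1$. The estimate behind their Theorem 1 is
\begin{equation}\label{eq:zlz}
\E|f(w_T)-f_S(w_T)|^2\lesssim\frac1n\Big(1+\sqrt{f(w_0)+\E_S[\nu_S^2]}\,\log T\Big).
\end{equation}
Their experiments show that the variance grows with the fraction of random labels.

An upper bound alone does not tell how much protection a small variance provides. The bound \eqref{eq:zlz} grows with $T$ even when the variance vanishes, and it covers one very cautious schedule. The aim of this paper is to find the true dependence on the variance, jointly with the dimension and the training time.

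\subsection*{Our Contributions}
Our main result is a lower bound (Theorem~\ref{thm:lower}). For every $d\ge2$, every variance level $\nu^2$ and every sufficiently long schedule, we construct a problem with random labels on which SGD matches the upper bound of Theorem~\ref{thm:upper} up to a universal constant. The resulting rate depends on the variance and the sum $\tau$ of the step sizes only through $\nu^2\tau$. Its logarithmic factor, which looks like an artifact of a covering argument, is attained by the algorithm. With the usual step size $T^{-1/2}$, the result applies after about three passes over the data. It also identifies the optimal replacement for the factor $\log T$ in \eqref{eq:zlz} in each fixed dimension (Corollary~\ref{cor:zlz}).

We then show that this rate is false in dimension one, and determine the correct one (Theorem~\ref{thm:one}). With the decaying step sizes of \cite{ZLZ}, one-dimensional SGD generalizes uniformly in time on every bounded smooth loss, without convexity, regularization or a bounded domain. With a constant step size it does not (Proposition~\ref{prop:const}).

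Finally, for proximal SGD with a small weight decay $\lambda$, we show that the exact rate is obtained by replacing $\tau$ with $\min\{\tau,1/\lambda\}$ (Theorem~\ref{thm:reg}).

\subsection*{Related Works}
Stability bounds for nonconvex SGD were given in \cite{HRS} and made data dependent in \cite{KL,ZLZ}. The closest lower bounds that we know are those of Zhang et al.\ \cite{ZZBPCG}. They concern uniform stability, which can be large when the generalization error is small, and that paper leaves lower bounds for on-average stability open. We bound the generalization error itself.

The gradient variance also appears in the information-theoretic bounds of Neu et al.\ \cite{NDHR} and Wang and Mao \cite{WM}. The latter contain one term of the form $d\log(1+\cdot)$ per iteration, plus a flatness term. These bounds use the variance along the path, so they are not comparable with ours instance by instance. Bounds that are uniform in time are known under convexity \cite{HO} or piecewise strong convexity \cite{PSE}. Theorem~\ref{thm:one} needs neither. Its use of a running minimum is in the spirit of the Ladder mechanism \cite{BH}.

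Dimension-dependent lower bounds for gradient methods have been developed mainly for convex losses without a uniform smoothness bound \cite{AKL,SSK,Liv,BL}. We borrow two ideas from that literature. Indexing overfitting solutions by a packing is due to Feldman \cite{Fel}. Storing the sample in the iterate and decoding it with a later gradient step is used by Schliserman, Sherman and Koren \cite{SSK}; see also the emulation results of Abbe and Sandon \cite{AS}. What we add is a way to carry out these steps with bounded range, bounded smoothness and prescribed variance, in any dimension $d\ge2$ and with only a constant factor lost. Our upper bound for $d\geq2$ uses standard chaining, together with the descent estimate used in \cite{ZLZ}.

\section{Preliminary and Worst-Case Generalization Error}
Let $n\ge2$. From a fixed point $w_0$, SGD draws independent uniform indices $\xi_t\in[n]$ and sets
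\[
w_{t+1}=w_t-\alpha_t\nabla\ell(w_t;z_{\xi_t}),\qquad t=0,\ldots,T-1. \tag{SGD}
\]
The step sizes are deterministic, with $0<\alpha_t\le1/L$. We write
\[
\tau_t:=\sum_{s<t}\alpha_s,\qquad \tau:=\tau_T,\qquad \Gamma:=f(w_T)-f_S(w_T).
\]
The following two assumptions are those of \cite{ZLZ}, with parameter space $\RR^d$.

\begin{assum}\label{as:loss}
For all $z$, the function $\ell(\cdot;z)$ takes values in $[0,M]$ and has an $L$-Lipschitz gradient.
\end{assum}

\begin{assum}\label{as:var}
The on-average variance satisfies $\E_S[\nu_S^2]\le\nu^2$, where
\[
\nu_S^2:=\sup_{w}\frac1n\sum_{i=1}^n\norm{\nabla\ell(w;z_i)-\nabla f_S(w)}^2 .
\]
\end{assum}

By translating and rescaling, we take $w_0=0$ and $M=L=1$. Then $\norm{\nabla\ell}\le1$ automatically, because $1\ge\ell(w+g;z)-\ell(w-g;z)\ge\norm g^2$ for $g=\nabla\ell(w;z)$. So we may take $0<\nu\le1$.

An \emph{instance} is a pair $(\mathcal D,\ell)$ satisfying both assumptions. For given $n,d,\nu$ and step sizes, let $\Err$ be the supremum of $\E[\Gamma^2]$ over all instances. Our rates are expressed through
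\[
\G(x):=\frac1n+\min\Big\{1,\ \frac{\min\{d,n\}}{n}\log(1+x)\Big\}.
\]
This function is nondecreasing and concave, so multiplying $x$ by a constant changes it by at most a constant factor. The letters $c,C$ and the symbol $\asymp$ refer to positive universal constants.

\section{Tight Generalization Bound for SGD in Nonconvex Optimization}
We begin with an upper bound that holds for all schedules.

\begin{thm}[Mean Square Bound]\label{thm:upper}
For every $d\ge1$, every $T$ and all step sizes in $(0,1]$, we have $\Err\le C\,\G(\nu^2\tau)$. Hence on every instance, $|\Gamma|\le\sqrt{C\G(\nu^2\tau)/\delta}$ with probability at least $1-\delta$.
\end{thm}

The proof uses nothing about SGD except how far it can travel. One might expect stability to give more. We show that it gives nothing more once the run is long in the following sense, where $C_0$ is a sufficiently large universal constant.

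\begin{assum}\label{as:long}
We have $T>n$ and $\tau_{n+1}\le\tau/3$. Moreover, with $a:=\min_{t\le n}\alpha_t$,
\[
\tau\ge C_0\log(n/a)\log(2+\nu^2\tau).
\]
\end{assum}

If $1/a$ is at most polynomial in $n$, the last condition holds once $\tau$ exceeds a multiple of $\log n\log\log n$. For $\alpha_t=T^{-1/2}$ and large $n$, the whole assumption holds for every $T\ge3n+3$.

\begin{thm}[Matching Lower Bound]\label{thm:lower}
Let $d\ge2$ and let Assumption~\ref{as:long} hold. There is an instance with $\norm{\nabla\ell}\le\max\{\nu,\tau^{-1/2}\}$ on which
\[
\PP\Big(|\Gamma|\ge c\sqrt{\G(\nu^2\tau)}\Big)\ge c .
\]
Consequently, $\Err\asymp\G(\nu^2\tau)$.
\end{thm}

\begin{proof}[Outline of the Proof of Theorem~\ref{thm:lower}]
Complete proofs of all results are in the appendix. Suppose that $\nu^2\tau$ is large. A bounded loss can drive the iterate at speed of order $\tau^{-1/2}$ for the whole run, and so over a distance of order $\sqrt\tau$. The data-dependent part of the loss needs a distance of order $1/\nu$ to change by a constant. Hence the reachable ball contains $2^k$ sites whose losses can be prescribed separately, where $k\asymp\min\{n,d\log(\nu^2\tau)\}$.

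A sample consists of one of $k$ inputs and a uniformly random label, and each site represents a labeling of the inputs. One coordinate of the iterate serves as a clock. The first $n$ steps record the labels in a very small displacement. The next step turns this record into a small seed pointing toward the site of the majority labeling. A slope that does not depend on the data then carries the seed to that site, where the training loss is lower than the population loss by order $\sqrt{k/n}$.
\end{proof}

In the original units, the two theorems give
\[
\Err\asymp M^2\,\G(\nu^2\tau/M).
\]
The smoothness constant affects only the admissible step sizes and the burn-in. The separate Lipschitz constant $\sigma$ of \cite{ZLZ} does not change the rate either, provided that $\sigma\ge\max\{\nu,\sqrt{M/\tau}\}$.

Returning to $M=L=1$, the best dimension-free bound is $1/n+\min\{1,\nu^2\tau\}$. Thus, for $d\ge n$, a small variance postpones constant overfitting until $\tau\asymp\nu^{-2}$, but the term $\nu^2\tau$ does not decrease with more data. For $d\ll n$ and $\nu^2\tau\gg1$, the variance matters only through a logarithm. Even $d=2$ allows constant error once $\nu^2\tau\ge e^n$.

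Next we apply the result to the schedule in \eqref{eq:zlz}.

\begin{corollary}\label{cor:zlz}
Fix $d\ge2$ and $0<\gamma<1$, and let $\alpha_t=\gamma/((t+2)\log(t+2))$. For all $T\ge T_0(d,\gamma)$ and all $\nu\in(0,1]$,
\[
\sup_{n\ge2}\ n\,\Err\ \asymp\ 1+d\log\big(1+\gamma\nu^2\log\log T\big).
\]
\end{corollary}
\begin{proof}
Here $\tau\sim\gamma\log\log T$, so Theorem~\ref{thm:upper} gives the upper bound. For the lower bound take $n=\lceil d\log(1+\tau)\rceil$. Assumption~\ref{as:long} holds for large $T$, and Theorem~\ref{thm:lower} applies.
\end{proof}

A burn-in of logarithmic order is necessary. Proposition 1 of \cite{ZLZ} and their stability recursion give $\Err\le Ce^\tau/n$ for any schedule. So the lower bound fails for large $n$ when $d=n$, $\nu=1$ and $1\le\tau\le\frac12\log n$. We do not determine $\Err$ for runs that violate Assumption~\ref{as:long}. Our hard instances are worst-case constructions, and they depend on $n$ and on the schedule.

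We also note that the supremum in Assumption~\ref{as:var} cannot be replaced with the variance at the output. In our instances, all samples have the same gradient at $w_T$.

\section{Generalization Bound for SGD in One Dimension}
On the real line, SGD can still travel arbitrarily far, and uniform convergence can fail over the region within its reach. Nevertheless, its generalization error saturates.

\begin{thm}[Saturation in One Dimension]\label{thm:one}
Let $d=1$ and $\alpha_t\le1/(t+1)$. Then, for every $T$,
\[
\Err\le\frac Cn\log\big(2+\min\{n,\nu^2\tau\}\big).
\]
If $\tau\ge C_0\log^2n$, the reverse inequality holds with $c$ in place of $C$.
\end{thm}

\begin{proof}[Outline of the Proof of Theorem~\ref{thm:one}]
Late in the run, SGD cannot climb. On a line it must also pass every point between its start and its output. Hence $f_S(w_T)$ is close to a running minimum of $f_S$. Running minima are monotone in $w$ and have bounded differences in $S$, so they concentrate uniformly over an interval of any length. For the lower bound, the iterate passes a sequence of gates and stops at the first one whose empirical mean is atypically large.
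\end{proof}

The theorem covers the schedules $\gamma/(t+2)$ and $\gamma/((t+2)\log(t+2))$, $0<\gamma<1$, of \cite{ZLZ}. For either of them, Theorems~\ref{thm:lower} and~\ref{thm:one} give
\[
\sup_T\Err\asymp\frac{\log n}{n}\quad\text{if }d=1,\qquad\qquad \sup_T\Err\asymp1\quad\text{if }d\ge2 .
\]
Some decay of the step size is essential for the first statement.

\begin{proposition}\label{prop:const}
Let $d=1$. For all $n\geq2$ and $\nu\in(0,1]$, there is an instance on which SGD with any constant step size $\alpha\in(0,1]$ satisfies $\PP(\lim_{T\to\infty}\Gamma=1/4)\ge1/2$.
\end{proposition}

\section{Regularized Nonconvex Optimization}
We now add the regularizer $\frac\lambda2\norm w^2$ used in the experiments of \cite{ZLZ}. The proximal update is
\[
w_{t+1}=\frac{w_t-\alpha_t\nabla\ell(w_t;z_{\xi_t})}{1+\lambda\alpha_t}. \tag{proximal-SGD}
\]
Let $\Err_\lambda$ be the corresponding worst-case mean square generalization error. Theorem 4 of \cite{ZLZ} gives a dimension-free bound of order $1/n$ for fixed $\lambda>L$. We treat weights that are too small to make the loss convex.

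\begin{thm}[Tight Bound under Weight Decay]\label{thm:reg}
There is a universal $\lambda_0>0$ with the following property. Let $d\ge2$, $0<\lambda\le\lambda_0$ and $\sum_t\alpha_t^2\le2$, and let Assumption~\ref{as:long} hold. Then
\[
\Err_\lambda\asymp\G\big(\nu^2\min\{\tau,1/\lambda\}\big).
\]
\end{thm}

In particular, the long-run dimension-free rate is $1/n+\min\{1,\nu^2/\lambda\}$. In this range of weights, it is of order $1/n$ exactly when $\nu^2=O(\lambda/n)$. So for a variance of constant order, the threshold $\lambda>L$ of \cite{ZLZ} can be lowered by at most a constant factor.

\section{Conclusion}
We have determined, up to universal constants, what the on-average gradient variance implies about the generalization error of long runs of nonconvex SGD. In every dimension above one, the answer is governed by $\min\{d,n\}\log(1+\nu^2\tau)$, and a better bound requires further assumptions on the problem. In dimension one, decaying step sizes cap the mean square error at order $(\log n)/n$. It would be interesting to find the slowest decay for which such a cap survives.

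\appendix
\section{Proof of Main Results}

\subsection{Proof of Theorem~\ref{thm:upper}}
We use two lemmas, which are proved in Appendix~\ref{app:tech}. The first bounds the distance traveled, and includes SGD as the case $\lambda=0$.

\begin{lemma}\label{lem:dist}
Run proximal SGD with $\lambda\in[0,1]$, and let $R_S^2:=\E_\xi\norm{w_T}^2$. Then $R_S^2\le6\tau(1+\nu_S^2\tau)$ and $\lambda R_S^2\le2+2\sum_t\alpha_t^2$.
\end{lemma}

\begin{lemma}\label{lem:chain}
In the same setting, there is a random variable $V$, defined jointly with $S$, such that $\E V^2\le6\nu^2$ and
\[
\E\Gamma^2\le\frac Cn\Big(1+\min\{d,n\}\,\E\log(1+V^2R_S^2)\Big).
\]
\end{lemma}

By Lemma~\ref{lem:dist}, $1+V^2R_S^2\le(1+6V^2\tau)(1+\nu_S^2\tau)$. Jensen's inequality then gives
\[
\E\log(1+V^2R_S^2)\le\log(1+36\nu^2\tau)+\log(1+\nu^2\tau)\le37\log(1+\nu^2\tau).
\]
The theorem follows from Lemma~\ref{lem:chain}, the bound $|\Gamma|\le1$ and Markov's inequality. \qed

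\subsection{Proof of Theorem~\ref{thm:lower}}
The construction has a free radius $\rho$, which is also needed for Theorem~\ref{thm:reg}.

\begin{lemma}\label{lem:main}
There is a universal $C_1$ with the following property. Suppose that $d\ge2$, $T>n$, $\tau_{n+1}\le\tau/2$ and $\tau\ge C_1\log(n/a)\log(2+\nu^2\tau)$. Let $1\le\rho\le\sqrt\tau/8$ and $\nu\rho\ge n^{-1/2}$. Then there is an instance such that:
\begin{enumerate}
\item $\ell$ takes values in $[\frac14,\frac34]$, has a $\frac12$-Lipschitz gradient, and satisfies $\norm{\nabla\ell}\le\max\{\nu,\tau^{-1/2}\}$;
\item $\norm{w_t}\le4\rho$ for all $t\le T$;
\item $\E\Gamma\ge c\sqrt{\G(\nu^2\rho^2)-1/n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m=\lfloor d/2\rfloor$ and write $w=(x,y)\in\RR^m\times\RR^m$, ignoring one coordinate if $d$ is odd. The first coordinate of $x$ is the clock, denoted by $u$. For a small universal $\kappa\in(0,1)$, fixed in Step 3, set
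\begin{gather*}
v=\rho/\tau,\quad J=\max\{1,\lfloor\log_2(\nu\rho)\rfloor\},\quad k=\min\{n,mJ\},\quad \Delta=2^{-J}\rho/8,\\
A=\kappa\min\{1,\nu\rho\},\quad h=\nu va,\quad \eta=\kappa ah,\quad h'=\tfrac12\eta(8n)^{-J}.
\end{gather*}
Considering $\nu\rho<2$ and $\nu\rho\ge2$ separately, we find
\begin{equation}\label{eq:par}
\tau\ge64,\qquad h\le v\le v\rho\le\tfrac1{64},\qquad \tfrac1{16}\le\Delta\le\tfrac\rho{16},\qquad A/\Delta\le16\kappa\nu .
\end{equation}
Also $\nu v\ge1/(\sqrt n\,\tau)$ and $J\le2\log(2+\nu^2\tau)$. So if $C_1$ is large enough in terms of $\kappa$,
\begin{equation}\label{eq:burn}
e^{-\tau/64}\le\tfrac12\kappa^2a^3\nu v(8n)^{-J}=\kappa ah'.
\end{equation}

\emph{Step 1: the data and their encoding.} A sample $z=(j,\varepsilon)$ is uniform on $[k]\times\{\pm1\}$. Let $g_1,\ldots,g_k$ be distinct members of $\{(8n)^{-l}e_i:i\in[m],\,l\in[J]\}$. For $X$ in $\mathcal X:=\{X\in\mathbb Z^k:\norm X_1\le n\}$, put $\mu(X)=\sum_jX_jg_j$. Then
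\begin{equation}\label{eq:code}
\norm{\mu(X)}\le\tfrac18,\qquad \norm{\mu(X)-\mu(X')}\ge\tfrac12(8n)^{-J}\quad(X\ne X').
\end{equation}
For the second inequality, choose a coordinate $i$ in which some digit differs, and let $l$ be the first such digit. It contributes at least $(8n)^{-l}$, and all later digits together contribute at most $2n(8n)^{-l-1}$. Let $s(X)\in\{\pm1\}^k$ be the sign vector of $X$, with $\operatorname{sign}0=1$.

\emph{Step 2: sites and seeds.} Let $p:\RR\to[0,v]$ equal $v$ on $[-\rho,2\rho]$, vanish outside $[-2\rho,3\rho]$, and interpolate linearly in between. It is $(1/\tau)$-Lipschitz. Define
\[
P(u)=\int_0^up,\qquad b(r)=\min\{r/8,p(r)\},\qquad H(y)=\int_0^{\norm y}b .
\]
Then $|P|,|H|\le3v\rho\le\frac3{64}$, and both gradients have norm at most $v$. The map $\nabla H(y)=b(\norm y)y/\norm y$ is $\frac18$-Lipschitz, since $b$ is $\frac18$-Lipschitz and $b(0)=0$.

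By comparing volumes, a maximal $\Delta$-separated subset of the ball of radius $\rho/8$ in $\RR^m$ has at least $2^{mJ}\geq2^k$ points. Choose distinct \emph{sites} $c_s$, $s\in\{\pm1\}^k$, from such a set. We claim that each site has a \emph{seed} $c_s^\circ$, with $\norm{c_s^\circ}\le e^{-\tau/64}$, such that the recursion
\begin{equation}\label{eq:free}
\bar y_{n+1}=c_s^\circ,\qquad \bar y_{t+1}=\bar y_t+\alpha_t\nabla H(\bar y_t)
\end{equation}
ends at $\bar y_T=c_s$.

The recursion preserves the direction, and the radius obeys $r_{t+1}=r_t+\alpha_tb(r_t)$. Start it from $r_{n+1}=e^{-\tau/64}$. While $r_t\le8v$, each step multiplies the radius by $1+\alpha_t/8\ge e^{\alpha_t/16}$. Since $8v<1$, the radius exceeds $8v$ after steps of total size at most $\tau/4+1$. The remaining steps have total size at least $\tau/4-1\ge\tau/8$. During them $b(r_t)=v$, unless the radius already exceeds $2\rho$. Hence $r_T\ge\rho/8$. As $r_T$ is a continuous function of $r_{n+1}$ that vanishes at $0$, the intermediate value theorem proves the claim.

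\emph{Step 3: the loss.} Fix a smooth radial cutoff $\phi$ with values in $[0,1]$, equal to $1$ on the ball of radius $\frac14$ and to $0$ outside the ball of radius $\frac13$. We use the same radial profile in every dimension, so its gradient and Hessian have universally bounded norms. Fix a smooth nondecreasing $\vartheta$ equal to $0$ on $(-\infty,-\frac18]$ and to $1$ on $[-\frac1{16},\infty)$. Put $o_t=(v\tau_te_1,0)$ and $q_X=o_n+(\eta\mu(X),0)$. For $z=(j,\varepsilon)$ define
\begin{align*}
\ell_1(w;z)&=\sum_{t<n}\frac{\eta\varepsilon}{\alpha_t}\,\langle g_j,x-v\tau_te_1\rangle\,\phi\Big(\frac{w-o_t}{h}\Big),\\
\ell_2(w)&=\sum_{X\in\mathcal X}\frac1{\alpha_n}\,\langle c^\circ_{s(X)},y\rangle\,\phi\Big(\frac{w-q_X}{h'}\Big),\\
\ell_3(w;z)&=A\,\vartheta\Big(\frac{u-\rho}\Delta\Big)\sum_{s\in\{\pm1\}^k}\mathbf 1\{s_j=\varepsilon\}\,\phi\Big(\frac{y-c_s}\Delta\Big),\\
\ell&=\tfrac12-P(u)-H(y)-\ell_1-\ell_2-\ell_3 .
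\end{align*}
The points $o_0,\ldots,o_n$ are $h$-separated, the $q_X$ are $h'$-separated by \eqref{eq:code}, and the sites are $\Delta$-separated. So within each sum the supports are disjoint.

The coefficients in $\ell_1$ satisfy $\eta/\alpha_t\le\kappa h$. Those in $\ell_2$ satisfy $\norm{c_s^\circ}/\alpha_n\le\kappa h'$ by \eqref{eq:burn}. Together with \eqref{eq:par} and $h'\le h\le\nu$, this gives
\[
|\ell_i|\le\kappa,\qquad\norm{\nabla\ell_i}\le C\kappa\nu,\qquad\norm{\nabla^2\ell_i}\le C\kappa\qquad(i=1,2,3).
\]
Fix $\kappa$ so that the corresponding bounds for $\ell_1+\ell_2+\ell_3$ are at most $\frac18$, $\frac\nu2$ and $\frac14$. Item 1 follows, using $2v\le\frac12\tau^{-1/2}$. Since $P$ and $H$ do not depend on $z$, we also have $\nu_S\le\nu$ for every $S$.

\emph{Step 4: the trajectory.} Write $z_i=(j_i,\varepsilon_i)$ and $X^{(t)}=\sum_{t'<t}\varepsilon_{\xi_{t'}}e_{j_{\xi_{t'}}}\in\mathbb Z^k$. We show by induction that
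\[
w_t=o_t+(\eta\mu(X^{(t)}),0),\qquad t\le n .
\]
Such a point is within $h/8$ of $o_t$. There $\nabla H=0$, and $\ell_3$ vanishes nearby because $u_t\le\rho/2+h/8<\rho-\Delta/8$. The support of $\ell_2$ is within $h/3$ of $o_n$. So for $t<n$ the only active cutoff is the $t$-th one in $\ell_1$, which equals $1$ near $w_t$. The step therefore adds $\alpha_tve_1+\eta\varepsilon_{\xi_t}g_{j_{\xi_t}}$ to $x$ and leaves $y=0$, as required.

Let $X=X^{(n)}$ and $s=s(X)$. At $t=n$ we have $w_n=q_X$, and the only active cutoff is the one indexed by $X$ in $\ell_2$. Hence $x_{n+1}=x_n+\alpha_nve_1$ and $y_{n+1}=c_s^\circ$. Now $u_{n+1}\ge v\tau_n+7h/8$, so the clock has passed the supports of $\ell_1$ and $\ell_2$. It never returns, because $\partial_u\ell_3\ge0$ gives
\begin{equation}\label{eq:clock}
u_{t+1}\ge u_t+\alpha_tp(u_t),\qquad t>n .
\end{equation}
In particular, $u_T\ge\rho-h/8\ge\rho-\Delta/16$.

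Let $t_1$ be the first time with $u_t>\rho-\Delta/8$. For $n<t\le t_1$, the term $\ell_3$ has not yet acted, so $y_t=\bar y_t$ and $|u_t-v\tau_t|\le\Delta/16$. Therefore, for all $t\ge t_1$,
\[
\norm{\bar y_t-c_s}\le v(\tau-\tau_{t_1})=\rho-v\tau_{t_1}<\Delta/4 .
\]
On this ball around $c_s$ we have $\nabla_y\ell_3=0$. By induction $y_t=\bar y_t$ up to time $T$, and so $y_T=c_s$. It follows that $\ell(w_T;(j,\varepsilon))$ equals $-A\mathbf 1\{s_j=\varepsilon\}$ plus a term that does not depend on $(j,\varepsilon)$. Thus
\begin{equation}\label{eq:gap}
\Gamma=\frac A{2n}\sum_{i=1}^n\varepsilon_is_{j_i}.
\end{equation}
Every step has length at most $1$, and beyond $u=\rho$ the clock moves at speed at most $v$. So $0\le u_t\le2\rho+1$. The other coordinates of $x$ have norm at most $h/8$, and $\norm{y_t}\le\rho/8$. This proves item 2.

\emph{Step 5: the size of the gap.} Let $N_i$ count the occurrences of $i$ among $\xi_0,\ldots,\xi_{n-1}$, so that $X_j=\sum_iN_i\varepsilon_i\mathbf 1\{j_i=j\}$. Each $N_i$ is binomial with mean $1$, and $\E N_i^4\le15$. Since $k\le n$,
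\[
\E X_j^2\ge\frac nk,\qquad \E X_j^4\le\frac{15n}k+\frac{45n^2}{k^2}\le\frac{60n^2}{k^2},\qquad \E|X_j|\ge\frac{(\E X_j^2)^{3/2}}{(\E X_j^4)^{1/2}}\ge\sqrt{\frac n{60k}} .
\]
Let $I_i$ be the conditional expectation of $\varepsilon_is_{j_i}$ given all counts and all inputs. We have $I_i\ge0$, because $s_{j_i}$ is nondecreasing in $\varepsilon_i$. Bessel's inequality, applied to each $s_j$, gives $\sum_iI_i^2\le k$. By H\"older's inequality with exponents $2,4,4$,
\[
\sqrt{\frac{nk}{60}}\le\E\sum_j|X_j|=\E\sum_iN_iI_i\le\Big(\E\sum_iI_i\Big)^{1/2}k^{1/4}(15n)^{1/4}.
\]
So $\E\sum_iI_i\ge\sqrt{nk}/240$, and \eqref{eq:gap} gives $\E\Gamma\ge\frac A{480}\sqrt{k/n}$. Finally,
\[
\frac{A^2k}n=\kappa^2\min\{1,\nu^2\rho^2\}\min\Big\{1,\frac{mJ}n\Big\}\ge c\Big(\G(\nu^2\rho^2)-\frac1n\Big).
\]
Here we used $m\ge d/3$, together with $\log(1+\nu^2\rho^2)\le\nu^2\rho^2$ when $\nu\rho<2$ and $J\ge c\log(1+\nu^2\rho^2)$ otherwise.
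\end{proof}

To prove the theorem, take $C_0\ge4C_1$ large enough that $\tau\ge128$, and set $\rho=\sqrt\tau/8$. If $\G(\nu^2\rho^2)>2/n$, then $\nu\rho\ge n^{-1/2}$ and we use Lemma~\ref{lem:main}. Otherwise we use the \emph{constant instance} $\ell(w;z)=z$, with $z$ uniform on $\{0,1\}$, for which $\E|\Gamma|\ge c/\sqrt n$. In both cases $\E|\Gamma|\ge c\sqrt{\G(\nu^2\tau)}$. By Theorem~\ref{thm:upper} and the Paley--Zygmund inequality, $|\Gamma|\ge\frac12\E|\Gamma|$ with probability at least $c$. \qed

\subsection{Proof of Theorem~\ref{thm:one}}
\paragraph{Upper bound.} By Theorem~\ref{thm:upper}, it suffices to show $\E\Gamma^2\le C(\log n)/n$. Let $t_0=n^3$ and $\epsilon=2\sqrt{(\log n)/n}$. We use the following case of McDiarmid's inequality.
\begin{quote}
$(\ast)$ If a function of $S$ changes by at most $1/n$ when one sample is replaced, then it is within $\epsilon$ of its mean except with probability at most $2n^{-8}$.
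\end{quote}
Apply $(\ast)$ to $f_S$ on a grid of mesh $1/n$. Except with probability $C/n$, we get $|f-f_S|\le\epsilon+2/n$ on $[-t_0,t_0]$. By symmetry, it remains to treat the event $w_T>t_0$. On this event $T>t_0$, since $|w_t|\le t$.

By smoothness,
\[
f_S(w_{t+1})\le f_S(w_t)+\zeta_t+\alpha_t^2/2,\qquad \zeta_t:=\alpha_tf_S'(w_t)\big(f_S'(w_t)-\ell'(w_t;z_{\xi_t})\big).
\]
Given $S$, the $\zeta_t$ are martingale differences with variance at most $\alpha_t^2$, and $\sum_{t\ge t_0}\alpha_t^2\le n^{-3}$. By the maximal inequality, all their partial sums starting at $t_0$ lie in $[-1/n,1/n]$, except with probability $1/n$. On this event,
\[
f_S(w_{t'})\le f_S(w_t)+3/n\qquad(t_0\le t\le t'\le T).
\]
Given $t_0\le x\le x'\le w_T$, let $t\le t'$ be the first times from $t_0$ on at which the iterate is at least $x$ and at least $x'$. Each overshoot is at most $1/n$, so $f_S(x')\le f_S(x)+5/n$.

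Define $g_S(x)=\min_{[t_0,x]}f_S$ and $g(x)=\E g_S(x)$. Let $\Theta_S$ be the largest point of $[t_0,t_0+T]$ such that $f_S\le g_S+5/n$ on $[t_0,\Theta_S]$. We have shown that $w_T\le\Theta_S$ except with probability $1/n$. Let $x^*$ be the largest number with $\PP(\Theta_S\ge x^*)\ge1/n$, so that $\PP(\Theta_S>x^*)\le1/n$.

Fix $x\in[t_0,x^*]$. Both $f_S(x)$ and $g_S(x)$ satisfy the hypothesis of $(\ast)$. Since $4n^{-8}<1/n$, there is a data set with $\Theta_S\ge x^*$ for which both are within $\epsilon$ of their means. This yields the deterministic inequality
\[
|f(x)-g(x)|\le2\epsilon+5/n\qquad\text{for all }x\in[t_0,x^*].
\]
The function $g$ is continuous and nonincreasing, with values in $[0,1]$. So $[t_0,x^*]$ splits into at most $n$ intervals, on each of which $g$ drops by at most $1/n$. Apply $(\ast)$ to $g_S$ at their endpoints, and use that $g_S$ is also nonincreasing. Except with probability $1/n$, we get $|g_S-g|\le\epsilon+1/n$ on $[t_0,x^*]$.

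When all these events occur and $w_T>t_0$, we have $w_T\le\Theta_S\le x^*$. Hence
\[
|\Gamma|\le\big(|f-g|+|g-g_S|+|g_S-f_S|\big)(w_T)\le3\epsilon+11/n .
\]
The total failure probability is at most $C/n$, and $|\Gamma|\le1$. This proves the upper bound.

\paragraph{Lower bound.} Let $\rho=\sqrt\tau/8\ge1$, and define $v$, $p$ and $\phi$ as in Lemma~\ref{lem:main}. Put $K=\lfloor\min\{n^{1/4},\nu\rho/16\}\rfloor$. If $K$ is below a large universal constant $K_0$, then $\min\{n,\nu^2\tau\}$ is bounded and the constant instance suffices. Otherwise $\log K\ge c\log(2+\min\{n,\nu^2\tau\})$, and we set
\[
\Delta=\frac\rho{16K}\ge\frac1\nu,\qquad x_j=\frac\rho4+j\Delta\quad(j\in[K]),\qquad D(w)=\min_j|w-x_j| .
\]
Note that $v\Delta=1/(1024K)$ and $8v\le\Delta/8$. Let $\theta$ be an odd multiple of $1/(2n)$ with $0\le\theta-\sqrt{(\log K)/n}\le1/n$. Let $\chi(r)=(r-1)\phi(r)$. For $z$ uniform on $\{\pm1\}^K$, define
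\[
\ell(w;z)=\frac12-\int_0^w\min\Big\{p(x),\frac{\kappa\theta}\Delta+\frac{D(x)}8\Big\}dx+\kappa\sum_{j=1}^Kz(j)\,\chi\Big(\frac{w-x_j}\Delta\Big).
\]
The summands have disjoint supports, and the derivative of the last term is at most $C\kappa/\Delta$ in absolute value. So this is an instance for a small universal $\kappa$. We also require $1024\kappa\norm{\chi'}_\infty\le\frac12$.

Let $\bar z_j$ be the empirical mean of the $j$-th coordinate, and recall that $n\ge K^4$. For large $K_0$, Hoeffding's inequality gives $\max_j|\bar z_j|\le1/K$ with probability at least $0.9$. The Berry--Esseen theorem gives
\[
\PP(\bar z_j>\theta)\ge\PP\big(\mathcal N(0,1)>\sqrt{\log K}+1\big)-K^{-2}\ge1/K .
\]
By independence, some $\bar z_j$ exceeds $\theta$ with probability at least $1-1/e$. Assume that both events occur, and let $j^*$ be the first such index.

Consider the drift $B=-f_S'$ on $[0,2\rho]$. Its data-dependent part is at most $\kappa\norm{\chi'}_\infty/(K\Delta)\le v/2$ in absolute value. Thus $B\ge v/2$ wherever $D\ge8v$. For $|w-x_j|\le8v$,
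\[
B(w)=\min\Big\{v-\frac{\kappa\bar z_j}\Delta,\ \frac{\kappa(\theta-\bar z_j)}\Delta+\frac{D(w)}8\Big\}.
\]
Put $\omega=\kappa/(2n\Delta)\le v/2$ and $G=\frac12\min\{v/2,\omega+D/8\}\ge\omega/2$. Since $|\theta-\bar z_j|\ge1/(2n)$ for every $j$,
\begin{equation}\label{eq:drift}
B\ge2G\ \text{ on }[0,x_{j^*}-8v],\qquad B(x_{j^*})\le-\omega .
\end{equation}

Let $t_1$ be the first time with $\tau_t\ge\tau/4$. On $[0,\rho/4+v]$ every sample has $\ell'=-v$, so $w_{t_1}=v\tau_{t_1}\in[\rho/4,\rho/4+v]$. From $\tau_t\le1+\log t$ we get $t_1\ge e^{\tau/4-1}$. The martingale
\[
Z_t=\sum_{t_1\le t'<t}\alpha_{t'}\big(f_S'(w_{t'})-\ell'(w_{t'};z_{\xi_{t'}})\big)
\]
has variance at most $1/t_1$, and $\omega\ge\kappa/(n\sqrt\tau)$. So for large $C_0$, the maximal inequality gives $\max_t|Z_t|\le\omega/2$ with probability at least $0.9$. Assume this as well. Then $\tilde w_t=w_t-Z_t$ satisfies
\[
\tilde w_{t+1}=\tilde w_t+\alpha_t\big(B(\tilde w_t)+e_t\big),\qquad|e_t|\le\omega/2 .
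\]
The map $w\mapsto w+\alpha_tB(w)$ is nondecreasing. By \eqref{eq:drift}, $\tilde w_t$ therefore never exceeds $x_{j^*}$, and it never leaves $U=[x_{j^*}-8v,x_{j^*}]$ after entering it.

Before entering $U$, it advances by at least $\alpha_tG(\tilde w_t)$ in each step. As $G$ is $\frac1{16}$-Lipschitz, the integral of $1/G$ over such a step is at least $\alpha_t/2$. If $\tilde w_T\notin U$, we would obtain
\[
\frac{3\tau}8-\frac12\le\int_{\rho/4}^{x_K}\frac{dx}{G(x)}\le\frac{4K\Delta}v+32K\log\Big(1+\frac\Delta{8\omega}\Big)\le\frac\tau4+\frac{\sqrt\tau}4\log\Big(1+\frac{n\tau}\kappa\Big).
\]
This is false when $\tau\ge C_0\log^2n$ and $C_0$ is large. Hence $|w_T-x_{j^*}|\le8v+\omega/2\le\Delta/4$, and
\[
\Gamma=-\kappa\bar z_{j^*}\chi\Big(\frac{w_T-x_{j^*}}\Delta\Big)\ge\frac{3\kappa}4\sqrt{\frac{\log K}n}.
\]
The three events assumed above occur together with probability at least $0.4$. \qed

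\subsection{Proof of Proposition~\ref{prop:const}}
Let $z=(j,i)$ be uniform on $[2n]\times\{0,1\}$, and list the $n$-element subsets of $[2n]$ as $B_1,\ldots,B_N$. For $q\in[N]$ let $I_{q,i}=q-1+[\frac{1+2i}5,\frac{2+2i}5]$. For each $z=(j,i)$, choose a smooth $\psi_z:\RR\to[0,1]$, constant outside a compact set, such that:
\begin{itemize}
\item $\psi_z(q)=\frac14$ and $\psi_z'(q)=0$ if $j\in B_q$, while $\psi_z(q)=\frac34$ if $j\notin B_q$;
\item $\psi_z'<0$ on $[0,N]\setminus\bigcup_qI_{q,i}$, except at the integers $q$ with $j\in B_q$.
\end{itemize}
Such a function exists, because each component of the last set contains exactly one integer and $\psi_z$ is unconstrained on the intervals $I_{q,i}$. For large $R$, the loss $\ell(w;z)=\psi_z(w/R)$ is $1$-smooth and $\nu$-Lipschitz, so it defines an instance.

With probability at least $\frac12$, both values of $i$ occur in $S$. Assume this, and let $q$ be the first index such that $B_q$ contains the first coordinates of all training samples. Each update map is nondecreasing, fixes $Rq$ and moves $0$ to the right. So the iterates stay in $[0,Rq]$.

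At each point of $[0,Rq)$, some training sample has $\ell'<0$. By compactness, there is an integer $l$ such that, from any point of $[0,Rq]$, some sequence of at most $l$ draws leads into $[R(q-\frac1{10}),Rq]$. Hence SGD enters this interval almost surely. There all training samples have $\ell'<0$ except at $Rq$, so $w_t$ converges monotonically to $Rq$. At that point $f=\frac12$ and $f_S=\frac14$. \qed

\subsection{Proof of Theorem~\ref{thm:reg}}
The proof of Theorem~\ref{thm:upper} applies unchanged and gives $\Err_\lambda\le C\G(\nu^2\tau)$. Lemma~\ref{lem:dist} also gives $R_S^2\le6/\lambda$. So Lemma~\ref{lem:chain} and Jensen's inequality give $\Err_\lambda\le C\G(\nu^2/\lambda)$.

For the lower bound, rewrite the proximal update as
\begin{equation}\label{eq:prox}
w_{t+1}=w_t-\beta_t\big(\nabla\ell(w_t;z_{\xi_t})+\lambda w_t\big),\qquad\beta_t=\frac{\alpha_t}{1+\lambda\alpha_t}.
\end{equation}
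Take $\lambda_0\le\frac1{64}$, so that $\frac{64}{65}\alpha_t\le\beta_t\le\alpha_t$. By Assumption~\ref{as:long}, the schedule $(\beta_t)$ satisfies the hypotheses of Lemma~\ref{lem:main}. Let $\tau'=\sum_t\beta_t$ and $\rho=\frac18\sqrt{\min\{\tau',1/\lambda\}}\ge1$.

If $\G(\nu^2\rho^2)\le2/n$, use the constant instance. Otherwise let $\ell$ be the loss given by Lemma~\ref{lem:main} for $(\beta_t)$ and $\rho$, and set
\[
\tilde\ell(w;z)=\ell(w;z)-\frac\lambda2\norm w^2\phi\Big(\frac w{16\rho}\Big).
\]
The subtracted term lies between $0$ and $15\lambda\rho^2\le\frac14$. Its Hessian has norm at most $C\lambda$, which is at most $\frac12$ for small $\lambda_0$. So $\tilde\ell$ defines an instance. On the ball of radius $4\rho$, the functions $\tilde\ell+\frac\lambda2\norm w^2$ and $\ell$ agree. By \eqref{eq:prox} and item 2 of the lemma, proximal SGD on $\tilde\ell$ has the same iterates as SGD on $\ell$ with steps $\beta_t$. The value of $\Gamma$ is also the same, and item 3 completes the proof. \qed

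\section{Proof of Technical Lemmas}\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{lem:dist}]
Fix $S$ and let $\Phi_S=f_S+\frac\lambda2\norm\cdot^2$. By \eqref{eq:prox}, $w_{t+1}=w_t-\beta_t(\nabla\Phi_S(w_t)+e_t)$, where the $e_t$ are martingale differences with $\E\norm{e_t}^2\le\nu_S^2\le1$. The function $\Phi_S$ is $(1+\lambda)$-smooth and $(1+\lambda)\beta_t\le1$. Hence
\[
\E\Phi_S(w_{t+1})\le\E\Phi_S(w_t)-\frac{\beta_t}2\E\norm{\nabla\Phi_S(w_t)}^2+\frac{(1+\lambda)\beta_t^2}2\nu_S^2 .
\]
Summing over $t$, and using $\Phi_S(0)\le1$ and $f_S\ge0$, we get
\[
\lambda R_S^2+\sum_t\beta_t\E\norm{\nabla\Phi_S(w_t)}^2\le2+\nu_S^2\min\Big\{\tau,2\sum_t\alpha_t^2\Big\}.
\]
This proves the second claim. For the first, write $w_T=-\sum_t\beta_t\nabla\Phi_S(w_t)-\sum_t\beta_te_t$. The Cauchy--Schwarz inequality and the orthogonality of the $e_t$ give $R_S^2\le2\tau(2+\nu_S^2\tau)+2\tau$.
\end{proof}

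\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Let $S'=\{z_1',\ldots,z_n'\}$ be an independent data set, and define
\[
D_i(w)=\ell(w;z_i')-\ell(w;z_i),\qquad V^2=\sup_w\frac1n\sum_i\norm{\nabla D_i(w)}^2 .
\]
Split the $n$ pairs into at most three groups of at most $\lfloor n/2\rfloor$ pairs each. The samples in one group belong to some $\tilde S\subset S\cup S'$ with the same law as $S$. Centering the gradients at $\nabla f_{\tilde S}(w)$ shows that this group contributes at most $2\nu_{\tilde S}^2$ to $V^2$. Hence $\E V^2\le6\nu^2$.

Let $Y(w)=n^{-1/2}\sum_iD_i(w)$. We claim that
\begin{equation}\label{eq:unif}
\E\sup_w\Big[Y(w)^2-C\min\{d,n\}\log(1+V^2\norm w^2)\Big]\le C .
\end{equation}
Since $\sqrt n\,\Gamma=\E_{S'}Y(w_T)$, we have $n\E\Gamma^2\le\E Y(w_T)^2$. The lemma then follows from \eqref{eq:unif} and Jensen's inequality over the sample path $\xi$.

Swapping $z_i$ and $z_i'$ changes the sign of $D_i$ and preserves $V$. So, in proving \eqref{eq:unif}, we may multiply the $D_i$ by independent random signs and condition on $(S,S')$. Then $\E Y(0)^2\le1$, and
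\[
\Big(\frac1n\sum_i|D_i(w)-D_i(w')|^2\Big)^{1/2}\le\varrho(w,w'):=\min\{2,V\norm{w-w'}\}.
\]
If $V=0$, the claim is immediate. If $d\ge n$, it follows from
\[
|Y(w)-Y(0)|^2\le n\varrho(w,0)^2\le3n\log(1+V^2\norm w^2).
\]

Now let $d<n$ and $V>0$. The increments of $Y$ are sub-Gaussian with respect to $\varrho$. Dudley's inequality \cite[Theorem 8.1.6]{Ver} states that, with probability at least $1-2e^{-x}$, the oscillation of such a process on a set is at most
\[
C\Big(\int_0^\infty\sqrt{\log N(\epsilon)}\,d\epsilon+\sqrt x\,\mathrm{diam}\Big),
\]
where $N(\epsilon)$ and $\mathrm{diam}$ are the covering number and the diameter of the set. The ball $\{V\norm w\le r\}$ has $\varrho$-diameter at most $2\min\{1,r\}$ and $N(\epsilon)\le(1+2r/\epsilon)^d$. So its entropy integral is at most $C\sqrt{d\log(1+r^2)}$, both for $r\le1$ and for $r\ge1$.

Let $W_r=\sup_{V\norm w\le r}|Y(w)-Y(0)|^2$. For a universal $C_2$ and all $x\ge0$, we obtain
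\[
\PP\Big(W_r>C_2d\log(1+r^2)+C_2\min\{1,r^2\}x\Big)\le2e^{-x}.
\]
Integrating this tail gives
\[
\E\big(W_r-2C_2d\log(1+r^2)\big)_+\le\frac{2C_2\min\{1,r^2\}}{1+r^2}.
\]
The right side has a finite sum over $r=2^l$, $l\in\mathbb Z$. Every $w\ne0$ satisfies $r/2<V\norm w\le r$ for one such $r$, and then $\log(1+r^2)\le4\log(1+V^2\norm w^2)$. Together with $Y(w)^2\le2Y(0)^2+2W_r$, this proves \eqref{eq:unif}.
\end{proof}

\end{document}
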